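# The Cost of Replacing Hidden Units by One Multi-Sigmoidal Unit

Claude

*Autonomous unpublished manuscript*

**Abstract.** If $X\subset\mathcal R$ is finite, then one multi-sigmoidal unit can imitate any binary-valued network on the $N=|X|^n$ points of $X^n$. The number of sigmoidal components needed to imitate $t$ hidden units is studied here. For equally spaced $X$ and fixed $n\ge t$, the worst case is $\Theta(N^{1-1/t})$, for threshold and logistic units alike. For random $X$ and fixed $n$, two hidden units already cost $N^{1-1/n-o(1)}$, essentially as much as any fixed network. For every fixed $X$ and growing $n$, including Boolean inputs, $t\ge2$ threshold units cost $N^{1-\Theta(1/t)}$. In each upper bound, the weights of the new unit depend only on $X$ and on the first-layer weights of the network.

## 1. Introduction

Drakopoulos [5] introduced *multi-sigmoidal units*, whose activation functions consist of alternately rising and falling sigmoids. He proved that one such unit represents any function $f:X^n\to\{0,1\}$ when $X$ is finite, and inferred a trade-off between hidden units and non-monotonic activations. He also observed that the number of components depends heavily on the weight vector, and left its minimization open.

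This paper asks for the rate of that trade-off. *If $f$ is computed with $t$ hidden units, how many components does a single multi-sigmoidal unit need?* Put $q=|X|$ and $N=q^n$. For a fixed network, the weights of [5] give $O(q^{n-1})$ components, with an exponent that takes no account of $t$. The following worst-case answers are proved for $t\ge2$.

| Inputs | Hidden units | Components |
|---|---|---|
| $X=\{0,\dots,q-1\}$, $n\ge t$ fixed | threshold, piecewise polynomial or logistic | $\Theta(N^{1-1/t})$ |
| $X$ random, $n\ge2$ fixed, $q\to\infty$ | the same | $N^{1-1/n-o(1)}$ |
| any fixed $X$, $n\to\infty$ | threshold | $N^{1-\Theta(1/t)}$ |

With infinitely steep components, a multi-sigmoidal unit becomes a multi-threshold element [8]. The capacity of these elements is studied in [11], and their relation to threshold circuits in [2]. Counting arguments show that most functions need many thresholds, but small networks compute too few functions for counting to give the bounds above. I know of no earlier determination of these rates, even for $t=2$.

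The closest geometric result is due to Chazelle and Welzl [3]; see [4] for recent work. Any $N$ points of $\mathcal R^t$ can be joined by a path that crosses each hyperplane $O(N^{1-1/t})$ times. A neuron cannot use an arbitrary path, since it must visit its inputs in the order of a linear form. Theorem 1 shows that, for linear images of an integer box, a linear order attains the same exponent, and does so for all boundaries of bounded topological complexity at once. Theorem 3 shows that this fails for other product sets.

Section 2 contains the definitions and four theorems. Section 3 gives an example, some consequences, and the limits of the results.

## 2. Hidden Units and Sigmoidal Components

Throughout, $q\ge2$, and $[\phi]$ is 1 if $\phi$ holds and 0 otherwise. Let $S$ be a nondecreasing sigmoid with limits 0 and 1. A multi-sigmoidal function with $k$ components [5] is a function $g=S\circ p$, where $p$ is continuous and has $k$ linear pieces with slopes of alternating signs. A unit represents $f$ within $\epsilon$ if $|f(x)-g(W\cdot x)|\le\epsilon$ on $X^n$.

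**Definition 1** *Let $x\mapsto W\cdot x$ be one-to-one on $X^n$, and list $X^n$ by increasing $W\cdot x$. If $f$ differs at two consecutive points, the midpoint of their two values of $W\cdot x$ is a* change point. *The number of change points is $K(f,W)$, and $K(f)=\min_W K(f,W)$.*

For nonconstant $f$ and $0<\epsilon<1/2$, the least number of components that represent $f$ is exactly $K(f)$. Indeed, $[g>1/2]$ changes at most $k$ times, and ties in $W\cdot x$ can be broken by a small perturbation. Conversely, take for $p$ a steep zigzag whose zeros are the change points.

Consider a feedforward network in which $t$ units are connected to the inputs; in a three-layer network these are the hidden units. When its output is rounded, it computes $f(x)=F(Ux)$. Here $U$ is the $t\times n$ matrix of first-layer weights, and $F$ takes values in $\{0,1\}$.

**Definition 2** *$F$ is $b$-*tame *if, for every affine subspace $E$ of its domain, the sets $E\cap F^{-1}(0)$ and $E\cap F^{-1}(1)$ have at most $b$ connected components in total.*

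For threshold units, $b=2^t$ suffices. For any fixed architecture of threshold, piecewise polynomial or logistic units, some $b$ works for all weights and biases. This is because a family of sets definable from arithmetic and the exponential function has a uniformly bounded number of components [14, 15].

All lower bounds below concern intersections of $t$ halfspaces. On a finite domain these are computed with $t$ steep hidden units, whatever $S$ is.

**Theorem 1** *Let $X=\{0,\dots,q-1\}$, and let $U$ have $n$ columns and rank at most $t$, where $1\le t\le n$. There is a vector $W$ such that, for every $b$ and every $b$-tame $F$,*
$$K(F\circ U,W)\le C(n,b)\,N^{1-1/t}.$$

**Proof**
Regard $f=F\circ U$ as defined on $\mathcal R^n$. The constants in $\lesssim$ depend only on $n$ and $b$. We construct a chain of subspaces whose integer points have smaller and smaller images under $U$, and sort lexicographically along that chain.

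Let $V$ be a subspace spanned by integer vectors. Normalize volume on $V$ so that a fundamental domain of $V\cap\mathbb Z^n$ has volume 1. A *body* in $V$ is a compact convex set $B=-B$ with nonempty interior in $V$. Write $\#B$ for the number of its integer points, and call $B$ *full* if they span $V$. Two standard facts are used (cf. [13, Ch. 3]).

(a) $\#B\ge2^{-n}\operatorname{vol}B$. Indeed, some translate of $B/2$ has at least $\operatorname{vol}(B/2)$ integer points, and their differences lie in $B$.

(b) If $B$ is full, then $nB$ contains a fundamental domain, since it contains a parallelepiped spanned by $\dim V$ independent integer vectors. Hence $\#B\le\operatorname{vol}((n+1)B)$.

*Step 1: the chain.* Start with $V_n=\mathcal R^n$ and $B_n=[-q,q]^n$. Given a full body $B_r$ in a space $V_r$ of dimension $r\ge1$, put
$$D_r=UB_r,\qquad B_r(\mu)=\{d\in B_r: Ud\in\mu D_r\}.$$
Let $\lambda_r\in[0,1]$ be the least $\mu$ for which the integer points of $B_r(\mu)$ span $V_r$. The integer points of all the $B_r(\mu)$ with $\mu<\lambda_r$ span a proper subspace. Extend it, using integer points of $B_r(\lambda_r)$, to a subspace $V_{r-1}$ of dimension $r-1$. Then $B_{r-1}=B_r(\lambda_r)\cap V_{r-1}$ is full in $V_{r-1}$, and
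$$D_{r-1}\subseteq\lambda_rD_r. \tag{1}$$
Fix an integer point $e_r\in B_r(\lambda_r)\setminus V_{r-1}$. Put $s_n=1$ and $s_{r-1}=\lambda_rs_r$. Note that $\lambda_r>0$ whenever $UV_r\ne0$.

By Brunn's theorem, the fibre of $U$ in $B_r$ over 0 has the largest volume. By convexity, each fibre over $D_r/2$ has at least $2^{-n}$ times that volume. So for measurable $Y\subseteq UV_r$,
$$\operatorname{vol}\{d\in(n+1)B_r:Ud\in Y\}\lesssim\frac{\operatorname{vol}Y}{\operatorname{vol}D_r}\operatorname{vol}B_r. \tag{2}$$
Since $\dim UV_r\le t$, the same two facts give $\operatorname{vol}B_r(\lambda_r/2)\gtrsim\lambda_r^t\operatorname{vol}B_r$. If $\lambda_r>0$, the integer points of $B_r(\lambda_r/2)$ lie in $B_{r-1}$. Thus (a) and (b) give $\#B_{r-1}\gtrsim\lambda_r^t\,\#B_r$, which is trivial if $\lambda_r=0$. Therefore
$$\#B_r\gtrsim s_r^tN\qquad(0\le r\le n). \tag{3}$$

*Step 2: few points are near the boundary.* Call an integer point $z$ *$(r,\mu)$-mixed* if $F$ is nonconstant on $Uz+\mu D_r$. We claim that, if $UV_r\ne0$ and $\mu\ge\lambda_r$, then
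$$\text{each translate of }B_n\text{ contains}\lesssim\mu s_rN\ \text{ points that are }(r,\mu)\text{-mixed}. \tag{4}$$
Use downward induction on $r$. For $\mu\ge1$ the claim is trivial when $r=n$. When $r<n$ it follows from (1), because an $(r,\mu)$-mixed point is $(r+1,\mu\lambda_{r+1})$-mixed.

Now let $\lambda_r\le\mu<1$, and fix an integer point $y$. We first bound the number of $(r,\mu)$-mixed points in $y+B_r$. Let $k=\dim UV_r$ and
$$Y=\{v\in(n+1)D_r: F\text{ is nonconstant on }Uy+v+(n+1)\mu D_r\}.$$
By John's theorem, there are linear coordinates on $UV_r$ in which $D_r$ lies between the balls of radii 1 and $\sqrt k$. Cover $Uy+2(n+1)D_r$ by a grid of closed cubes of side $\mu$, with $O(1/\mu)$ cubes in each direction.

If $F$ is nonconstant on a cube, take a face of least dimension $j\ge1$ on which it is nonconstant. If $j=1$, this face lies on a grid line, and each line has at most $2b$ such edges. If $j\ge2$, then $F$ is constant on the connected relative boundary of the face. So, within the flat spanned by the face, a whole component of the other level set lies in the interior of the face. Each flat has at most $b$ such faces.

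There are $O(\mu^{j-k})$ grid flats of dimension $j$, and each face belongs to at most $2^k$ cubes. Hence $F$ is nonconstant on $O(\mu^{1-k})$ cubes. (This is Vitushkin's method of counting; see [16].) By connectedness, every point of $Uy+Y$ is within $O(\mu)$ of one of these cubes. Thus $Y$ lies in a set of volume $\lesssim\mu\operatorname{vol}D_r$.

Since $B_r(\mu)$ is full, there is a fundamental domain $P\subseteq nB_r(\mu)$. For the $(r,\mu)$-mixed points $z\in y+B_r$, the sets $z-y+P$ are disjoint and have volume 1. They lie in $(n+1)B_r$, and $U$ maps them into $Y$. By (2) and (a), there are $\lesssim\mu\,\#B_r$ such points $z$.

Let $M$ be the number of $(r,\mu)$-mixed points in a translate $p+B_n$. Count the pairs $(z,y)$ in which $z$ is one of these points and $y$ is an integer point of $z+B_r$. Every such $y$ is $(r,2)$-mixed and lies in $p+2B_n$. The case $\mu=2$ of (4), already proved, gives
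$$M\cdot\#B_r\lesssim s_rN\cdot\mu\,\#B_r.$$
This proves (4).

*Step 3: the weights.* Choose a linear form $\phi_r$ on $\mathcal R^n$ that vanishes on $V_{r-1}$ and maps $V_r\cap\mathbb Z^n$ onto $\mathbb Z$. For large $H$, the form $W\cdot x=\sum_rH^r\phi_r(x)$ sorts $X^n$ lexicographically by $(\phi_n,\dots,\phi_1)$. It does not depend on $F$.

Fix $r$. We count the consecutive pairs $x,x'$ with $f(x)\ne f(x')$ and $x'-x\in V_r\setminus V_{r-1}$. There are none if $UV_r=0$, so assume $UV_r\neq0$.

Let $T=B_n\cap V_{r-1}$, a full body containing $B_{r-1}$. Let $m\ge1$ be least with $T\subseteq mB_{r-1}$. If $r\ge2$, some $v\in T$ has norm $m$ with respect to $B_{r-1}$. Then $2T$ contains the disjoint sets $B_{r-1}+3iv/m$ for the integers $0\le i\le m/3$. Hence
$$\#T\gtrsim m\,\#B_{r-1}, \tag{5}$$
which also holds for $r=1$, where $m=1$.

Given one of our pairs, divide the segment from $x$ to $x'$ into $\phi_r(x'-x)$ equal parts. Some part has ends $y,y'$, in this order, with $f(y)\ne f(y')$. The flat $y+V_{r-1}$ contains integer points, because $y-x\in V_r$ and $\phi_r(y-x)$ is an integer. Different pairs give different flats: either the pairs lie in different cosets of $V_r$, or their intervals $[\phi_r(x),\phi_r(x'))$ are disjoint.

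By (b), $y+nT$ contains an integer point. So $y+(n+1)T$ contains at least $\#T$ integer points $z$, all in $(n+2)B_n$. Put $e=e_r/\phi_r(e_r)\in B_r(\lambda_r)$. Then $y'-y-e\in2T$, so both $y$ and $y'$ lie in $z+(n+3)T+B_r(\lambda_r)$. By (1), each such $z$ is $(r,(n+4)m\lambda_r)$-mixed.

By (4), (5) and (3), the number of pairs is therefore
$$\lesssim\frac{m\lambda_rs_rN}{\#T}\lesssim\frac{s_{r-1}N}{\#B_{r-1}}\le\frac{s_{r-1}N}{(\#B_{r-1})^{1/t}}\lesssim N^{1-1/t}.$$
Summing over $r$ completes the proof. Q.E.D.

The exponent cannot be improved.

**Theorem 2** *Let $X=\{0,\dots,q-1\}$ and $1\le t\le n$. Some intersection $f$ of $t$ halfspaces has $K(f)\ge c(n)N^{1-1/t}$, where $c(n)>0$.*

**Proof**
Here $|\cdot|$ is the maximum norm, and constants depend only on $n$. Put
$$L=n4^n,\qquad Q=\lfloor q/(20Ln)\rfloor,\qquad\eta=\tfrac14(3Q)^{1-n/t}.$$
We may assume $Q\ge1$, since otherwise any nonconstant halfspace will do. Translate $X$ so that it contains all integers of absolute value at most $9LnQ$.

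Write $x=(x',x'')\in\mathcal R^t\times\mathcal R^{n-t}$ and $Ux=x'+Ax''$, where $A$ has independent uniform entries in $[0,1]$. For an integer vector $d''\ne0$, the point $Ad''$ is within $\eta$ of $\mathbb Z^t$ with probability $(2\eta)^t=2^{-t}(3Q)^{t-n}$. By a union bound, we can fix $A$ so that
$$G=\{d:|d''|\le Q,\ |Ud|\le\eta\}$$
has no nonzero integer point.

The successive minima of $G$ are then at least 1. By Minkowski's second theorem, their product is at most $2^n/\operatorname{vol}G\le4^n$. So $4^nG$ is full, and by (b) every translate of $LG$ contains an integer point. In particular, for each $p\in\mathcal R^t$ there is an integer point $x_p$ with $|x_p''|\le LQ$ and $|Ux_p-p|\le L\eta$.

Let $f(x)=[\text{all coordinates of }Ux\text{ are positive}]$, and let $W$ be one-to-one on $X^n$. Choose a nonzero integer vector $d$ with $|d|\le Q$ that minimizes $\delta=|W\cdot d|>0$. We have $|Ud|\le nQ$. Since $d\notin G$, we may assume, after a change of sign, that $(Ud)_i>\eta$ for some $i$.

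Let $p$ range over the points with $p_i=0$ whose other coordinates are multiples of $3L\eta$ in $[3LnQ,6LnQ]$. There are $\gtrsim(Q/\eta)^{t-1}\gtrsim N^{1-1/t}$ of them, and the points $x_p$ are distinct. The points $x_p$ and $x_p\pm Ld$ lie in $X^n$, and
$$f(x_p+Ld)=1,\qquad f(x_p-Ld)=0.$$
So each $W\cdot x_p$ is within $L\delta$ of a change point.

Split $X^n$ into $O(1)$ boxes of side at most $Q$. Within each box, the values $W\cdot x$ are at least $\delta$ apart. Hence each change point serves only $O(1)$ of the points $x_p$. Q.E.D.

For arbitrary $X$, the lexicographic weights of [5] list $q^{n-1}$ parallel lines one after another. So $K(F\circ U)\le bq^{n-1}$ for every $b$-tame $F$. For random $X$, two hidden units nearly reach this bound.

**Theorem 3** *Fix $n\ge2$. Put $u=(1,\dots,1)$, $v=(1,2,\dots,n)$ and*
$$f(x)=[\,u\cdot(x-u/2)>0\ \text{ and }\ v\cdot(x-u/2)>0\,].$$
*Let $X$ consist of $q$ independent uniform points of $[0,1]$. With probability tending to 1 as $q\to\infty$,*
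$$K(f)\ge c(n)\,(q/\log q)^{n-1},\qquad c(n)>0.$$

**Proof**
Constants depend only on $n$. A *sample* is a product $P=P_1\times\dots\times P_n$, where the factors are independent and each consists of $h$ independent uniform points of $[0,1]$. Take $h$ large, and fix $W$ with nonzero entries.

A pair $x,x'\in P$ with $f(x)\ne f(x')$ determines the closed interval between $W\cdot x$ and $W\cdot x'$. Call $P$ *hard for $W$* if at least $c_1h^{n-1}$ real numbers are needed to meet all these intervals. We first show that $P$ is hard with probability at least $c_2$, for constants $c_1,c_2>0$ independent of $W$.

*Step 1: close pairs.* Renumber the coordinates so that $|W_1|\ge\dots\ge|W_n|$. Let $j$ minimize $|W_j|h^{-(n-j+1)}$. Call the minimum $\delta$, and put $\epsilon=h^{-(n-j+1)}$. An ordered pair $x,x'\in P$ is *close* if

- the points agree in the coordinates before $j$ and differ in all others;
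- $f(x)=1$ and $f(x')=0$;
- $|W\cdot(x-x')|\le\delta$.

There are $h^n(h-1)^{n-j+1}$ pairs with the first property. The third says that $x_j'$ is within $\epsilon$ of
$$x_j+\sum_{i>j}(W_i/W_j)(x_i-x_i'). \tag{6}$$
Each of the two faces of the wedge $\{f=1\}$ contains the centre of a fixed ball in $[0,1]^n$ on which $f$ is a single halfspace.

Suppose $j<n$. Take a unit vector $e\perp W$ supported on coordinates $j$ and $j+1$. All $2\times2$ minors of the matrix with rows $u,v$ are nonzero, so $\max(|u\cdot e|,|v\cdot e|)\gtrsim1$. Move half a radius in the directions $\pm e$ from the centre of the appropriate ball. This gives points $a,a'$ and a number $\kappa\gtrsim1$ such that $f=1$ within $\kappa$ of $a$ and $f=0$ within $\kappa$ of $a'$. These neighbourhoods are taken in the maximum norm and lie in $[0,1]^n$.

With probability $\gtrsim1$, every $x_i$ is within $\kappa/(4n)$ of $a_i$, and every $x_i'$ with $i>j$ is within $\kappa/(4n)$ of $a_i'$. Then (6) is within $\kappa/2$ of $a_j'$. So the pair is close with probability $\gtrsim\epsilon$, and the expected number of close pairs is $\gtrsim h^n$.

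Suppose $j=n$. With probability $\gtrsim1$, the line through $x$ in the last coordinate direction crosses the face normal to $u$ well inside its ball. The pair is close if $x_n$ and $x_n'$ lie within $\epsilon/2$ of the crossing, on the proper sides. This has probability $\gtrsim h^{-2}$, so the expected number of close pairs is $\gtrsim h^{n-1}$.

*Step 2: isolated pairs.* Call a close pair *isolated* if at most $M=10\cdot2^n$ points $y\in P$ satisfy $|W\cdot(y-x)|\le2\delta$. Condition on the coordinates of $x$ and $x'$. At most $2^n$ points $y$ use only these values. At most $2^{i-1}h^{n-i+1}$ points first use another value in coordinate $i$, and each of them satisfies the inequality with probability at most
$$4\delta/|W_i|\le4h^{-(n-i+1)}.$$
The expected total is at most $M/2$. So a close pair is isolated with conditional probability at least $1/2$.

A real number lies in the intervals of at most $M^2$ isolated pairs. Indeed, if $x,x'$ is one of them, the values at all their points are within $2\delta$ of $W\cdot x$.

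Let $I$ be the number of isolated pairs. Always $I\le Mh^n$. If $j=n$, then also $I\le2M^2h^{n-1}$. This is because the wedge meets each of the $h^{n-1}$ lines in an interval, and a close pair on that line straddles one of its ends.

In both cases $I\lesssim\mathrm E\,I$ holds surely. Hence $I\ge\mathrm E\,I/2\gtrsim h^{n-1}$ with probability $\gtrsim1$. At least $I/M^2$ numbers are needed to meet the intervals, so $c_1$ and $c_2$ exist.

*Step 3: all weights at once.* We use the $\epsilon$-net theorem [1]. Suppose that every set of a family has probability at least $c_2$, and that the family induces at most $\Pi$ subsets on any $2L$ points, where $L\ge8/c_2$. Then $L$ independent draws miss some set of the family with probability at most $2\Pi\,2^{-c_2L/2}$.

Take $L=\lceil C\log q\rceil$ and $h=\lfloor q/(nL)\rfloor$. The elements of $X$ supply $L$ independent samples inside $X^n$. Apply the theorem to the semialgebraic family of sets $\{P:P\text{ is hard for }W\}$.

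Hardness depends on $W$ only through the signs of $W\cdot(x-x')$ for $x,x'\in P$. Since $m$ linear forms on $\mathcal R^n$ have at most $(2m+1)^n$ sign patterns, $\Pi\le(4q^{2n}+1)^n$. So for a large constant $C$, with probability tending to 1, every $W$ has a hard sample in $X^n$.

A one-to-one $W$ has nonzero entries, and its change points meet all the intervals of that sample. Thus $K(f)\ge c_1h^{n-1}$. Q.E.D.

When $X$ is fixed and $n$ grows, the constant in Theorem 1 is too large to be useful. A different argument gives a power saving for every $X$.

**Theorem 4** *For each $q\ge2$ there are $c,C>0$ such that the following hold whenever $|X|=q$ and $2\le t\le n$.*

*(i) For every subspace $E\subseteq\mathcal R^n$ of dimension at most $t$, there is a $W$ such that every Boolean combination $f$ of $m\ge1$ halfspaces with normals in $E$ satisfies*
$$K(f,W)\le C\,mtn\,N^{1-c/t}.$$

*(ii) Some intersection $f$ of $t$ halfspaces has $K(f)\ge t^{-C}N^{1-2/(t+1)}$.*

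**Proof**
After an affine change, $\{0,1\}\subseteq X\subseteq[0,1]$. Let $x$ be uniform on $X^n$.

(i) Put $\rho=C_1tn\,e^{-\gamma n/t}$, where the absolute constant $C_1\ge1$ and the number $\gamma=\gamma(q)>0$ are chosen below. We prove
$$K(f,W)\le\sqrt N+m\rho N,$$
which gives (i) with $c=\min(1/2,\gamma/\ln q)$. We may assume $\rho<1$ and $E\neq0$.

*Step 1: cells.* Halfspaces with normals in $E$ cut out finitely many subsets of $X^n$. Write each as $\{\ell\cdot x>\theta\}$, with $\ell\in E$ and no point of $X^n$ on the boundary. Scale $(\ell,\theta)$ so that
$$\Pr(|\ell\cdot x-\theta|<tn)\le\rho\le\Pr(|\ell\cdot x-\theta|\le tn). \tag{7}$$
Among these vectors $\ell$, choose a basis $\ell_1,\dots,\ell_k$ of their span whose parallelepiped has the largest volume. Here $k\le t$. By Cramer's rule, every $\ell$ is a combination of the $\ell_i$ with coefficients in $[-1,1]$.

Round each $\ell_i$ to a nearest integer vector $a_i$, and let $A$ have rows $a_i$. The fibres of $A$ in $X^n$ are called *cells*. Within a cell, each $\ell_i\cdot x$ varies by at most $n/2$, so each $\ell\cdot x$ varies by at most $tn/2$. By (7), the cells split by any one halfspace contain at most $\rho N$ points.

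Let $W$ sort lexicographically by $(Ax,x)$, so that the cells are listed one after another. If there are $R$ cells, then $K(f,W)\le R+m\rho N$. It remains to prove $R\le\sqrt N$.

*Step 2: joint concentration.* Put $\tau=q^{-2}$ and $\psi(y)=\tau\sum_j(1-\cos y_j)$. Let $Z\in\mathbb Z^n$ have independent coordinates, each the difference of two independent Poisson variables of mean $\tau/2$. Its characteristic function is $e^{-\psi}$. Since $0,1\in X$,
$$|\mathrm E\,e^{\mathrm i\xi x_j}|^2\le1-2\tau(1-\cos\xi)\le e^{-2\tau(1-\cos\xi)}.$$

Esseen's inequality [7] bounds the probability that a real variable $Y$ lies in a unit interval by an absolute constant times $\int_{-1}^1|\mathrm E\,e^{\mathrm i\xi Y}|\,d\xi$. By (7), $a_i\cdot x$ lies in an interval of length $3tn$ with probability at least $\rho$. So, for a suitable $C_1$,
$$\Pr(a_i\cdot Z=0)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{-\psi(\xi a_i)}\,d\xi\ge\frac{\rho}{C_1tn}=e^{-\gamma n/t}.$$

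These events are positively correlated, as are sublattices under a discrete Gaussian [12]. To see this, note that $(1-\cos\alpha)(1-\cos\alpha')\ge0$ gives $\psi(y+y')+\psi(y-y')\le2\psi(y)+2\psi(y')$. Therefore
$$\tfrac12\left(e^{-\psi(y+y')}+e^{-\psi(y-y')}\right)\ge e^{-\psi(y)}e^{-\psi(y')}.$$
Take $y=\sum_{i<k}\xi_ia_i$ and $y'=\xi_ka_k$, average over $\xi\in[-\pi,\pi]^k$, and use induction on $k$. This gives
$$\Pr(AZ=0)\ge\prod_i\Pr(a_i\cdot Z=0)\ge e^{-\gamma n}. \tag{8}$$

*Step 3: counting cells.* That a large atom forces few subset sums was shown in [10] and sharpened in [9]. The version needed here follows from a support-reduction argument like that of [6].

Call a set $J$ of columns of $A$ *dissociated* if its $2^{|J|}$ subset sums are distinct. Let $p=\Pr(Z_1=1)$. The characteristic function is positive, so $p\le\Pr(Z_1=0)$. Thus each $Z_j$ can be generated by tossing a fair 0/1 coin with probability $2p$, and drawing from another distribution otherwise.

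Condition on everything except the outcomes of the coins tossed in $J$. If $J$ is dissociated, at most one outcome gives $AZ=0$. Averaging gives $\Pr(AZ=0)\le(1-p)^{|J|}$. By (8), $|J|\le\beta n$, where $\beta=\gamma/p$.

Write a subset sum of the columns as $Ay$, with $y$ a nonnegative integer vector. Choose $y$ with least coordinate sum, and lexicographically least subject to that. Then $\sum y_j\le n$. The support of $y$ is dissociated. Otherwise it would carry a nonzero $d\in\{0,\pm1\}^n$ with $Ad=0$, and one of $y\pm d$ would be a better choice.

For $\beta\le1/2$, the number of subset sums is therefore at most
$$\sum_{j\le\beta n}\binom nj^2\le2^{2H(\beta)n},$$
where $H$ is the binary entropy. The vector $Ax$ is determined by $q$ subset sums, one for each element of $X$. Hence $R\le2^{2qH(\beta)n}\le\sqrt N$ when $\gamma$ is small enough.

(ii) We adapt the grid lower bound for crossing numbers [3], letting some inputs choose the hyperplane. We may assume $n\ge4$, by increasing $C$. Put $r=\lceil\log_2t\rceil$ and $k=\lceil(n-r)/(t+1)\rceil$. Split the inputs into a block $s$ of length $r$, a block $y$ of length $k$, and blocks $z_1,\dots,z_t$ of length at most $k$. Pad each $z_i$ with zeros to length $k$.

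Let $h$ be a linear form that is one-to-one on $X^k$, and let $\sigma_1,\dots,\sigma_t\in\{0,1\}^r$ be distinct. Define
$$1-f=\bigvee_{i=1}^t[\,s=\sigma_i\ \text{ and }\ h(z_i)>h(y)\,].$$
For large $M$, the $i$-th term equals $[h(z_i)-h(y)>M\|s-\sigma_i\|_1]$. This is a halfspace, because $\|s-\sigma_i\|_1$ is affine on $[0,1]^r$.

Given $W$, sort the $q^{n-r-k}$ vectors $z=(z_1,\dots,z_t)$ by their part of $W$. For each of the $tq^k$ choices of $(i,y)$, the points $(\sigma_i,y,z)$ occur in this order in the full list. So $f$ changes at most $K(f,W)$ times along them.

Any two consecutive vectors $z$ differ in some block $i$. Taking $y$ to be the one of their two $i$-th blocks with smaller $h$ makes $f$ differ. Hence
$$tq^kK(f,W)\ge q^{n-r-k}-1,$$
and so $K(f)\ge N^{1-2/(t+1)}/(2tq^{r+2})$. Finally, $2tq^{r+2}\le t^C$ for a suitable $C=C(q)$. Q.E.D.

A network whose first layer consists of $t$ threshold units is covered by (i) with $m=t$, whatever its later layers do. So its worst-case cost is $N^{1-\Theta(1/t)}$, uniformly for $2\le t\le c'(q)\,n/\log n$, where $c'(q)>0$.

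## 3. Examples and Discussion

Consider the function $f$ of Theorem 3 on the equally spaced set $X=\{0,\frac1{q-1},\dots,1\}$. Here $u\cdot x$ takes at most $nq$ values, and on each level $f$ is monotone in $v\cdot x$. Sorting by $u\cdot x$ and then by $v\cdot x$ gives $K(f)\le2nq$. Other coefficients for the two hidden units can raise the cost to order $q^{n/2}$, and no further (Theorems 1 and 2). Keeping the coefficients and choosing the $q$ input values at random raises it to $q^{n-1-o(1)}$. This also shows that the constant $c$ of Theorem 4 must depend on $q$.

The weights in Theorems 1 and 4 do not depend on the biases or on the later layers. A network with several binary outputs can therefore be replaced by multi-sigmoidal units that share one weight vector. The same vector remains valid if the later layers are retrained.

This uniformity has no analogue for arbitrary point sets, even when arbitrary paths are allowed. Convex sets are 3-tame, and they cut out every subset of $N$ points on a circle. So along any ordering of those points, some convex set changes $N-1$ times.

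The trade-off is far from symmetric. A unit with $k$ components can be replaced by $k$ hidden threshold units, one for each change point. In the other direction, two hidden units on Boolean inputs can cost $\Omega(2^{n/3})$ components. Theorem 4(i) also shows that a Boolean function needing $2^{n-s}$ components requires $\Omega(n/(s+\log n))$ first-layer threshold units.

Some gaps remain. For fixed $X$, the exponent is located only between $1-2/(t+1)$ and $1-c/t$, and the upper bound does not cover unsaturated logistic units. Theorem 3 loses a power of $\log q$. All the results concern the size of the representation, and no efficient algorithm for minimizing $K(f,W)$ is claimed.

## 4. Conclusion

The trade-off between hidden units and non-monotonic activations has a definite rate. On equally spaced inputs in fixed dimension $n\ge t$, a network with $t$ hidden units is worth $\Theta(N^{1-1/t})$ sigmoidal components in the worst case. For threshold units, a rate of the form $N^{1-\Theta(1/t)}$ persists on every fixed alphabet as the dimension grows. On large random alphabets, the second hidden unit already incurs almost the whole cost. The exact exponent on the Boolean cube is open, even for two hidden units.
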